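# An Energy-Averaging Proof of Practical Target Tracking for Networked Robots under Sampled Interaction, with Corrected Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ge, Guan, Hu, He and Liao proposed two distributed controller-estimator algorithms for target tracking by networked robots that communicate only at sampling instants. We give a short, self-contained proof that both achieve global tracking with any prescribed accuracy. We assume standard Euler–Lagrange dynamics, bounded disturbances, bounded target velocity and acceleration, and a spanning tree rooted at the target. The proof averages two mechanical identities over one time window and constructs no strict Lyapunov function. It retains the original estimator bounds and allows every positive definite proportional gain. The tracking radii printed in the original main theorem are false if their unspecified constants are independent of the gains, as two examples show. We prove these radii with explicit correction factors.

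## 1 Introduction

Robots that cooperate over a digital network exchange data at isolated instants, while their joints move continuously. For this setting, Ge, Guan, Hu, He and Liao [1] introduced two distributed controller-estimator algorithms (DCEA). Each couples a sampled estimator of a moving target to a local PD controller. Their main result, Theorem 2 of [1], bounds the ultimate tracking errors under the first-order algorithm. Their Theorem 1 treats its estimator, and their Theorem 3 treats the second-order algorithm. The analysis uses specially adapted norms, a Hurwitz test for complex polynomials, and a Lyapunov function containing $\tanh$ and $\ln\cosh$ terms.

Adding a saturated or normalized cross term to the energy is a standard way to handle the Coriolis force under PD control [2,3]. Related input-to-state stability results appear in [4,5]. Forced oscillators have a separate literature. Loud [6] obtained ultimate bounds for scalar equations that have the same shape as ours, and linear vector equations are treated in [7,8]. For damped wave equations, a classical argument shows that on each time interval the energy either falls or is already small. This idea goes back to Amerio and Prouse [9]; see also [10,11].

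We borrow that idea. It suits robots because the Coriolis force is quadratic in the velocity, so its time average is controlled by the dissipated energy. The contributions are the following.

1) The tracking proof uses the mechanical energy and the virial identity. There is no cross term to design and no positivity condition to verify. The derivative gain must exceed an explicit threshold, but the lower bounds on the proportional gain in [1] are not needed.

2) Under the parameter conditions of [1], the estimator bounds follow from a matrix geometric series and direct calculation. Our constants are no larger than those of [1], and we also cover the times between samples.

3) We correct the tracking radii, which contain constants that [1] leaves unspecified. If one of these may depend on the design parameters, we prove the printed formulas for all admissible gains. If they are independent of the gains, as the tuning rules of [1] require, **Theorem 2 of [1] is false**, so we do not prove that version. It holds up to a uniform factor for gains with bounded condition numbers and sufficient damping (Corollary 1).

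*Notations:* $|\cdot|$ denotes the modulus, the Euclidean norm or its induced matrix norm. $\|\cdot\|$ denotes the $\infty$-norm or its induced matrix norm. $\mathbf 1$ is a column of ones, and upper limits are taken as time tends to infinity. A matrix $A$ is *Schur* if all its eigenvalues have modulus less than one. In that case
$$S(A)=\sum_{j\ge0}\|A^j\|<\infty .$$

## 2 Problem Formulation and Preliminaries

### 2.1 Dynamic Models and Control Problem

Robot $i\in\{1,\dots,n\}$ has position $q_i\in\mathbb R^m$ and obeys
$$M_i(q_i)\ddot q_i+C_i(\dot q_i,q_i)\dot q_i+G_i(q_i)=\tau_i+\tau_{id},\qquad t\ge t_0, \tag{1}$$
with input $\tau_i$ and disturbance $\tau_{id}$. We use the standard properties below, in which all constants are positive.

- **(P1)** $M_i$ is symmetric and $\lambda_{im}I\le M_i\le\lambda_{iM}I$.
- **(P2)** $\dot M_i-2C_i$ is skew-symmetric, that is, $\dot M_i=C_i+C_i^T$.
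- **(P3)** $|C_i(\dot q_i,q_i)|\le\lambda_{ic}|\dot q_i|$, $|G_i|\le\lambda_{ig}$ and $|\tau_{id}|\le\lambda_{id}$.

The inertia bounds are printed in [1] as bounds on the norm of $M_i$. We read them in the usual sense (P1).

The target satisfies $\dot\varepsilon_0=v_0$ and $\dot v_0=a_0$. Put $e_i=q_i-\varepsilon_0$. The *control problem* is to make $\limsup|e_i|$ and $\limsup|\dot e_i|$ smaller than any prescribed positive numbers, for all initial states, by choosing the design parameters.

We take $M_i$ continuously differentiable, $C_i,G_i$ continuous, and $\tau_{id},a_0$ measurable. Differential relations hold almost everywhere.

### 2.2 Graph Theory and Lemmas

Node $0$ represents the target. The weight $w_{ij}\ge0$ is positive exactly when robot $i$ receives data from node $j$, and $w_{ii}=0$. Data are exchanged at the times $t_k=t_0+kh$, $k\ge1$. The assumptions are those of [1].

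- **(A1)** $\|v_0(t)\|\le\gamma_1$ and $\|a_0(t)\|\le\gamma_2$, where $\gamma_1,\gamma_2>0$.
- **(A2)** Every robot can be reached from node $0$ by a directed path.

Define
$$\gamma=\max(2\gamma_1,\gamma_2),\qquad \varpi_i=\sum_{j=0}^n w_{ij},\qquad \mathcal D=[w_{ij}/\varpi_i]_{i,j=1}^n,\qquad L=I-\mathcal D .$$
The next two facts are standard; for the first see [12].

**Lemma 1.** *Under (A2), $\mathcal D$ is Schur.*

*Proof.* Suppose $\mathcal Dz=sz$ with $|s|\ge1$, and put $z_0=0$. If $|z_i|=\|z\|$, then
$$\|z\|\le|sz_i|\le\sum_{j=0}^n\frac{w_{ij}}{\varpi_i}|z_j|,$$
which forces $|z_j|=\|z\|$ whenever $w_{ij}>0$. Following a path back to node $0$ gives $z=0$. ∎

Let $s_1,\dots,s_n$ be the eigenvalues of $\mathcal D$, and write $2/(1-s_i)=\theta_i+\mathrm i\vartheta_i$. By Lemma 1,
$$\theta_i=\frac{2-2\operatorname{Re}s_i}{|1-s_i|^2}>0 .$$

**Lemma 2.** *Let $A$ be Schur and $z_{k+1}=Az_k+p_k$, with $\|p_k\|\le g$. Then*
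$$\limsup\|z_k\|\le g+\limsup\|Az_k\|\le gS(A).$$

*Proof.* Take norms in the recursion and in $Az_k=A^kz_1+\sum_{j=1}^{k-1}A^jp_{k-j}$. ∎

## 3 Target Tracking over Sampled Interaction

### 3.1 Distributed Controller-Estimator Algorithms

Robot $i$ keeps left-continuous estimates $\varepsilon_i,v_i$ of $\varepsilon_0,v_0$. Between samples, both algorithms of [1] use
$$\tau_i=K_{ip}(\varepsilon_i-q_i)+K_{id}(v_i-\dot q_i),\qquad \dot\varepsilon_i=v_i,\qquad \dot v_i=0, \tag{2}$$
where $K_{ip}$ and $K_{id}$ are symmetric positive definite.

Write $\mathcal N_i(z)=\sum_{j=0}^n(w_{ij}/\varpi_i)(z_j-z_i)$, and let $\alpha,\beta>0$. At each $t_k$, the *first-order DCEA* makes the update
$$\varepsilon_i^+=\varepsilon_i+\alpha\mathcal N_i(\varepsilon),\qquad v_i^+=v_i+\beta\mathcal N_i(v), \tag{3}$$
and the *second-order DCEA* makes the update
$$\varepsilon_i^+=\varepsilon_i,\qquad v_i^+=v_i+\alpha\mathcal N_i(\varepsilon)+\beta\mathcal N_i(v). \tag{4}$$

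### 3.2 Analysis of First-order Algorithm

Let $\bar\varepsilon_i=\varepsilon_i-\varepsilon_0$ and $\bar v_i=v_i-v_0$. The estimator treats the $m$ coordinates separately. Fix one coordinate, collect its errors in $\bar\varepsilon,\bar v\in\mathbb R^n$, and put $x_k=\operatorname{col}(\bar\varepsilon(t_k),\bar v(t_k))$. With $P_\alpha=I-\alpha L$ and $P_\beta=I-\beta L$, update (3) gives
$$\begin{bmatrix}\bar\varepsilon(t_k^+)+h\bar v(t_k^+)\\ \bar v(t_k^+)\end{bmatrix}=\Lambda x_k,\qquad \Lambda=\begin{bmatrix}P_\alpha&hP_\beta\\0&P_\beta\end{bmatrix}. \tag{5}$$

For $t=t_k+\sigma h$ with $0<\sigma\le1$, define in the chosen coordinate
$$r_2(t)=v_0(t_k)-v_0(t),\qquad r_1(t)=\frac1\sigma\int_{t_k}^t r_2,\qquad y(t)=\begin{bmatrix}y_1\\y_2\end{bmatrix}=\Lambda x_k+\begin{bmatrix}r_1\mathbf 1\\r_2\mathbf 1\end{bmatrix}.$$
Integrating (2) gives
$$\bar\varepsilon(t)=(1-\sigma)\bar\varepsilon(t_k^+)+\sigma y_1(t),\qquad \bar v(t)=y_2(t),\qquad x_{k+1}=y(t_{k+1}). \tag{6}$$
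By (A1),
$$|r_2|\le\min(2\gamma_1,h\gamma_2),\qquad |r_1|\le h\min(2\gamma_1,h\gamma_2). \tag{7}$$
The following theorem is proved in Appendix A.

**Theorem 1.** *Assume (A1), (A2) and*
$$0<\alpha,\beta<\min_i\theta_i. \tag{8}$$
*Then $\Lambda$ and $P_\beta$ are Schur. Put $\kappa_1=\gamma S(\Lambda)$ and $\kappa_2=\gamma_2S(P_\beta)$. Under the first-order DCEA, every robot satisfies*
$$\limsup\|\bar\varepsilon_i(t)\|\le\delta_1,\qquad \limsup\|\bar v_i(t)\|\le\delta_2, \tag{9}$$
*where $\delta_1=h\kappa_1$ and $\delta_2=h\min(\kappa_1,\kappa_2)$.*

**Remark 1.** Suppose $A$ contracts a norm $\|\cdot\|_A$ by a factor $r<1$, with $\|z\|\le B_1\|z\|_A$ and $\|z\|_A\le B_2\|z\|$. Then $\|A^j\|\le B_1B_2r^j$, so $S(A)\le B_1B_2/(1-r)$. The constants of [1] use this last expression in place of $S(A)$. Since $S(A\otimes I_m)=S(A)$, ours are no larger, whichever small-value norms are chosen in [1].

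We turn to the mechanics. Fix a robot and drop its index from the model, the gains and $e_i$. Let $k_p,\bar k_p$ be the smallest and largest eigenvalues of $K_p$, and let $k_d,\bar k_d$ be those of $K_d$. Equations (1) and (2) give
$$M\ddot e+C\dot e+K_pe=f,\qquad f=\phi-K_d\dot e, \tag{10}$$
where $\phi=\tau_d-Ma_0-Cv_0-G+K_p\bar\varepsilon_i+K_d\bar v_i$. Put
$$\nu=\sqrt m\,\lambda_c\gamma_1,\qquad \mu=\lambda_d+\lambda_g+\sqrt m\,\lambda_M\gamma_2+m\lambda_c\gamma_1^2,$$
$$w(t)=\mu+\sqrt m\,\big(\bar k_p\|\bar\varepsilon_i\|+\bar k_d\|\bar v_i\|\big),\qquad W=\mu+\sqrt m\,(\bar k_p\delta_1+\bar k_d\delta_2).$$
The function $w$ is locally bounded, and (9) gives $\limsup w\le W$. By (P1), (P3) and (A1),
$$|C|\le\nu+\lambda_c|\dot e|,\qquad |\phi|\le w+\nu|\dot e|. \tag{11}$$

Assume $d:=k_d-\nu>0$, and set
$$V=\dot e^TM\dot e+e^TK_pe,\qquad Q=\dot e^TK_d\dot e+f^TK_d^{-1}f,\qquad N=e^TM\dot e .$$
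By (P2), $\dot V=2\dot e^Tf$. Expanding $\phi=f+K_d\dot e$ turns this into
$$\dot V=\phi^TK_d^{-1}\phi-Q,$$
which is the scattering form of the energy balance, familiar from passivity theory [13]. By (11) and the Cauchy–Schwarz inequality,
$$\phi^TK_d^{-1}\phi\le\frac{(w+\nu|\dot e|)^2}{d+\nu}\le\frac{w^2}{d}+\nu|\dot e|^2\le\frac{w^2}{d}+\frac{\nu}{k_d}Q .$$
Also $2|\dot e^Tf|\le Q$. Therefore
$$\dot V\le\frac{w^2}{d}-\frac{d}{k_d}Q,\qquad |\dot V|\le Q. \tag{12}$$
Differentiating $N$ and using (10) and (P2) gives the virial identity
$$V+\dot N=2\dot e^TM\dot e+e^T(f+C^T\dot e). \tag{13}$$

**Theorem 2.** *Assume (P1)–(P3), (A1), (A2) and (8), and let $k_d>\nu$ for each robot. Under the first-order DCEA, all solutions exist on $[t_0,\infty)$, and each robot satisfies*
$$\limsup|e|\le c\,\frac{W}{k_p},\qquad \limsup|\dot e|\le c'\,\frac{W}{k_d-\nu}, \tag{14}$$
*where*
$$c=2\omega+\frac{2\sqrt{\lambda_Mk_p}}{d},\qquad c'=5\omega\sqrt{\frac{\lambda_M\bar k_p}{\lambda_mk_p}},\qquad \omega=\frac{\sqrt{k_d\bar k_d}+\nu+\lambda_cW/d}{d}\ge1 .$$
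*For fixed $\alpha,\beta$ and $K_p=K_d=h^{-1}I$, both radii are $O(h)$ as $h\to0$. Hence the algorithm solves the control problem.*

*Proof.* By (12), $V$ is bounded on bounded time intervals, so solutions exist for all $t\ge t_0$.

*Position.* Fix $u>W/d$, and put
$$a=\frac{(\sqrt{k_d\bar k_d}+\nu+\lambda_cu)\,u}{\sqrt{k_p}},\qquad b=\sqrt{\lambda_M}\,u,\qquad T=2\sqrt{\lambda_M/k_p}.$$
Choose $\eta>0$ and $t_*$ such that $w^2/d\le du^2-\eta$ on $[t_*,\infty)$. We claim that
$$V(t+T)\le\max\{V(t)-\eta T,\ 4(a+b)^2\}\qquad(t\ge t_*). \tag{15}$$

Suppose $V(t+T)>V(t)-\eta T$. Let $\langle\cdot\rangle$ denote the mean over $[t,t+T]$, and let $R$ be the maximum of $\sqrt V$ there. Averaging the first inequality in (12) gives $\langle Q\rangle\le k_du^2$. By the definition of $Q$, Cauchy–Schwarz and (11), it follows that
$$\langle|\dot e|^2\rangle\le u^2,\qquad \langle|f|^2\rangle\le k_d\bar k_du^2,\qquad \langle|f+C^T\dot e|\rangle\le a\sqrt{k_p}.$$
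Since $|e|\le R/\sqrt{k_p}$, the right side of (13) has mean at most $2b^2+aR$.

For the left side, $|\dot V|\le Q$ gives
$$\langle V\rangle\ge R^2-Tk_du^2\ge R^2-2ab .$$
Moreover,
$$|N|\le\tfrac T2\,(e^TK_pe)^{1/2}(\dot e^TM\dot e)^{1/2}\le\tfrac14TR^2,$$
so $\langle\dot N\rangle\ge-R^2/2$. Thus (13) yields $R^2/2-2ab\le2b^2+aR$, that is,
$$(R+2b)(R-2a-2b)\le0 .$$
This proves (15).

Iterating (15) from $[t_*,t_*+T]$ shows that $\sqrt V\le2(a+b)$ for all large $t$. Now let $u\downarrow W/d$. With the limiting values $a=\omega W/\sqrt{k_p}$ and $b=\sqrt{\lambda_M}\,W/d$, we obtain
$$\limsup\sqrt V\le2(a+b).$$
Dividing by $\sqrt{k_p}$ gives the first bound in (14).

*Velocity.* If $a\le b$, then $\limsup|\dot e|\le4b/\sqrt{\lambda_m}\le c'W/d$.

If $a>b$, put $F=w+|K_pe|$. Since $|K_pe|^2\le\bar k_pV$,
$$\limsup F\le W+4a\sqrt{\bar k_p}\le5\omega W\sqrt{\bar k_p/k_p}.$$
The kinetic part $Y=\dot e^TM\dot e$ satisfies
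$$\dot Y=2\dot e^T(f-K_pe)\le2F|\dot e|-2d|\dot e|^2\le\frac{F^2}{d}-\frac{d}{\lambda_M}Y .$$
Hence $\limsup Y\le\lambda_M(\limsup F)^2/d^2$. As $Y\ge\lambda_m|\dot e|^2$, the second bound in (14) follows.

*Accuracy.* The matrix $\Lambda^j$ depends on $h$ only through a factor $h$ in its upper right block. Thus $S(\Lambda)$ is nondecreasing in $h$, and $\delta_1,\delta_2=O(h)$. With $K_p=K_d=h^{-1}I$, the numbers $W,c,c'$ stay bounded as $h\to0$. Both radii are therefore $O(h)$. ∎

Theorem 2 of [1] assumes $k_p>\max(2\lambda_M,\varrho_1)$ and $k_d>\varrho_2$. It asserts the bounds
$$\limsup|e|\le\frac{\mu_1+\sqrt m(\bar k_p\delta_1+\bar k_d\delta_2)}{k_p-\varrho_1},\qquad \limsup|\dot e|\le\frac{\mu_1+\sqrt m(\bar k_p\delta_1+\bar k_d\delta_2)}{k_d-\varrho_2}, \tag{16}$$
with the right sides maximized over the robots. No values are given for $\mu_1,\varrho_1,\varrho_2$. The number $\mu_1$ bounds the constant term in the estimate (11) of $\phi$. The number $\varrho_2$ absorbs the coefficient $\nu$ of $|\dot e|$, among other terms.

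**Corollary 1.** *In Theorem 2, suppose $k_p>\varrho_1\ge0$ and $k_d>\varrho_2\ge\nu$.*

*(i) The bounds (16) hold with $\mu_1=\max(c,c')W$. This number depends on the design parameters but not on the initial state.*

*(ii) Fix $\chi\ge1$, and suppose also that*
$$k_d\ge2\nu,\qquad k_p\le\chi k_d^2,\qquad \bar k_p\le\chi k_p,\qquad \bar k_d\le\chi k_d .$$
*Then (16) holds with $\mu_1=\mu$ after its right sides are multiplied by a factor $c_*$ independent of the gains. This factor depends only on $\chi$, $m$, the constants in (P1), (P3) and (A1), and an upper bound for $\delta_1,\delta_2$.*

*Proof.* Part (i) is immediate from (14). In part (ii), $d\ge k_d/2\ge\nu$. Hence $1/d$, $\bar k_d/d$ and $\bar k_p/d^2$ are bounded independently of the gains. So are $W/d^2$, $\omega$, $c$ and $c'$. ∎

**Remark 2.** The proof in [1] reaches an inequality of the form
$$\dot{\mathcal V}\le-\big[(k_d-\varrho_2)|\dot e|-w\big]|\dot e|-\big[(k_p-\varrho_1)|e|-w\big]|\tanh e|$$
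and concludes that each bracket is asymptotically nonpositive. This does not follow, because one bracket can be positive while the other is negative. Section 4 shows that in Corollary 1(ii) the condition $k_p\le\chi k_d^2$ cannot be omitted, and that $c_*$ cannot be replaced by $1$ even if $\mu_1$ is enlarged. We do not know whether the two restrictions on condition numbers in part (ii) can be removed. Theorem 2 itself needs none of these extra conditions.

### 3.3 Analysis of Second-order Algorithm

For update (4), relations (5)–(7) hold with $\Lambda$ replaced, also in the definition of $y$, by
$$\Gamma=\begin{bmatrix}I-\alpha hL&hP_\beta\\-\alpha L&P_\beta\end{bmatrix}.$$

**Theorem 3.** *Assume (P1)–(P3), (A1) and (A2). Let $k_d>\nu$ for each robot, $0<\beta<\min_i\theta_i$, and*
$$0<h<\min_i\frac{2\beta^2(\theta_i-\beta)}{\alpha(\vartheta_i^2+\beta^2)}. \tag{17}$$
*Then $\Gamma$ is Schur. Under the second-order DCEA, all solutions exist on $[t_0,\infty)$, and (9), (14) and Corollary 1 hold with*
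$$\delta_1=\delta_2=h\kappa_3,\qquad \kappa_3=\gamma S(\Gamma).$$
*For fixed $\beta$, fixed $\alpha h$ and $K_p=K_d=h^{-1}I$, the ultimate tracking errors are $O(h)$ as $h\to0$. Hence the algorithm solves the control problem.*

*Proof.* Triangularizing $L$ shows that each eigenvalue $\lambda$ of $\Gamma$ satisfies, for some $i$,
$$(\lambda-1)^2+(1-s_i)\,[\beta(\lambda-1)+\alpha h\lambda]=0 .$$
In particular, $\lambda\ne1$. As in [1], put $z=(\lambda+1)/(\lambda-1)=\xi+\mathrm i\zeta$. The equation becomes
$$\theta_i+\mathrm i\vartheta_i=\beta(1-z)+\tfrac12\alpha h(1-z^2).$$
Suppose $|\lambda|\ge1$, so that $\xi\ge0$. The imaginary part gives $|\vartheta_i|=|\zeta|(\beta+\alpha h\xi)\ge\beta|\zeta|$. The real part then gives
$$\theta_i\le\beta+\tfrac12\alpha h\,(1+\vartheta_i^2/\beta^2),$$
contradicting (17). Thus $\Gamma$ is Schur.

By (7) and Lemma 2, both $\limsup\|x_k\|$ and $\limsup\|y(t)\|$ are at most $h\kappa_3$. Since $\bar\varepsilon(t_k^+)=\bar\varepsilon(t_k)$, relation (6) yields (9). The proofs of global existence, (14) and Corollary 1 used only (9) and the local boundedness of the estimates, so they apply unchanged.

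Finally, fix $\beta$ and $\alpha h$, which preserves (17). Divide the first blocks of $x_k$ and $y$ by $h$. The matrix of the recursion becomes
$$\Gamma_1=\begin{bmatrix}I-\alpha hL&P_\beta\\-\alpha hL&P_\beta\end{bmatrix},$$
which is Schur and does not vary with $h$. By (7), the forcing now has norm at most $h\gamma_2$. Hence (9) also holds with
$$\delta_1=h^2\gamma_2S(\Gamma_1),\qquad \delta_2=h\gamma_2S(\Gamma_1).$$
With these values and $K_p=K_d=h^{-1}I$, both radii in (14) are $O(h)$. ∎

**Remark 3.** The last step is needed because $h\kappa_3$ cannot be made small. The vector $z=\operatorname{col}(\beta\mathbf 1,-\alpha\mathbf 1)$ satisfies $(I-\Gamma)z=\operatorname{col}(\alpha h\mathbf 1,0)$. Hence $\alpha\le\|z\|\le\alpha hS(\Gamma)$, and $h\kappa_3\ge\gamma$ for every admissible design.

## 4 Illustrative Examples

Both examples use one robot with $m=1$, $M=1$, $C=G=0$, $w_{10}=1$, $\alpha=\beta=1$ and $t_0=0$. The initial estimates are exact. Here $\theta_1=2$, $\vartheta_1=0$, $\Lambda=0$ and $P_\beta=0$. Thus (8) holds, and $\kappa_1=\gamma$, $\kappa_2=\gamma_2$. These are also the values given by the definitions in [1] with the $\infty$-norm. Fix any positive constants $\mu_1,\varrho_1,\varrho_2$.

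**Example 1 (the position bound in (16) fails).** Let the target rest at the origin, and take $\tau_d=\cos(\sqrt{k_p}\,t)$. The estimates remain exact, and the closed loop is
$$\ddot e+k_d\dot e+k_pe=\cos(\sqrt{k_p}\,t).$$
It has the solution $e=\sin(\sqrt{k_p}\,t)/(k_d\sqrt{k_p})$. Fix $k_d>\varrho_2$. For large $k_p$,
$$\limsup|e|=\frac1{k_d\sqrt{k_p}}>\frac{\mu_1}{k_p-\varrho_1}.$$
The right side is the limit of the position radius in (16) as $h\to0$. So (16) fails for small $h$. By increasing $k_p$, it can be made to fail by any prescribed factor.

The same solution occurs under the second-order DCEA with $h=1$, which satisfies (17). Since the target is at rest, $\gamma_1$ and $\gamma_2$, and with them $\kappa_3$, can be taken arbitrarily small. Thus Theorem 3 of [1] also fails if its constants stay fixed as the gains vary and $\gamma_1,\gamma_2$ decrease.

**Example 2 (the velocity bound in (16) fails, even with heavy damping).** Use the first-order DCEA with $\tau_d=0$ and $h=\gamma_1=\gamma_2=1$. Then $\delta_2=1$. Fix $k_p>\max(2,\varrho_1)$. As $k_d\to\infty$, the velocity radius in (16) tends to $1$.

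Let $v_0$ be the $3$-periodic piecewise linear function through
$$(0,0),\quad(1,1),\quad(2,0),\quad(\tfrac52,\tfrac12),\quad(3,0).$$
Each update resets the estimation errors to zero. They are therefore $3$-periodic, and $\bar v(t)=v_0(k)-v_0(t)$ on $(k,k+1]$. The function $\bar v$ has essential supremum $1$ and mean $\frac13(-\frac12+\frac12-\frac14)=-\frac1{12}$.

Consider the periodic solution of the error equation
$$\ddot e+k_d\dot e+k_pe=k_d\bar v+k_p\bar\varepsilon-a_0 .$$
At frequency $\Omega$, the Fourier coefficient of $\dot e$ equals that of $\bar v+(k_p\bar\varepsilon-a_0)/k_d$ multiplied by
$$\frac{\mathrm i\Omega k_d}{k_p-\Omega^2+\mathrm i\Omega k_d}.$$
This multiplier has modulus at most $1$, vanishes at $\Omega=0$, and tends to $1$ at every other frequency as $k_d\to\infty$. By Parseval's identity and dominated convergence, $\dot e\to\bar v+\frac1{12}$ in $L^2(0,3)$. Consequently
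$$\liminf_{k_d\to\infty}\ \max_t|\dot e(t)|\ge\tfrac{13}{12}>1,$$
and (16) fails for large $k_d$.

## 5 Conclusion

Under (P1)–(P3), (A1) and (A2), both algorithms of [1] achieve global target tracking with any prescribed accuracy. The estimators are handled by a geometric series, and the robots by averaging the energy and virial identities over one time window. The estimator bounds of [1] hold as stated. Its tracking radii need correction when their constants are independent of the gains. Formula (14) supplies one for every positive definite $K_p$ and every $K_d$ with $k_d>\nu$.

## Appendix A. Proof of Theorem 1

By (8), the eigenvalues of $P_\alpha$ satisfy
$$|1-\alpha(1-s_i)|^2=1-\alpha|1-s_i|^2(\theta_i-\alpha)<1 .$$
The same holds for $P_\beta$, so the block triangular matrix $\Lambda$ is Schur.

By (7), $|r_1|,|r_2|\le h\gamma$. Lemma 2 then gives $\limsup\|y(t)\|\le h\kappa_1$. Applied to the second block alone, $\bar v(t)=P_\beta\bar v(t_k)+r_2\mathbf 1$, it gives $\limsup\|\bar v(t)\|\le h\kappa_2$. Since $\bar v=y_2$, the velocity bound in (9) follows.

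By (6), it remains to bound $\bar\varepsilon(t_k^+)=P_\alpha\bar\varepsilon(t_k)$. The Schur matrix $P_\alpha$ has trace $n(1-\alpha)$, so $\alpha<2$. The entries $1-\alpha w_{i0}/\varpi_i$ of $P_\alpha\mathbf 1$ therefore lie in $[-1,1]$. The matrix $J=\operatorname{diag}(P_\alpha,P_\alpha)$ commutes with $\Lambda$. Hence $Jx_k$ obeys a recursion with matrix $\Lambda$ and forcing $\operatorname{col}(r_1P_\alpha\mathbf 1,r_2P_\alpha\mathbf 1)$, whose norm is at most $h\gamma$. Lemma 2 gives $\limsup\|\bar\varepsilon(t_k^+)\|\le h\kappa_1$, and the convex combination in (6) gives the position bound in (9). ∎
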